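# Goodness-of-fit tests for Gaussian linear models with arbitrary covariance: optimal rates beyond the Bonferroni bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ copies of a centred Gaussian vector $(Y,X)\in\mathbb R\times\mathbb R^p$ with entirely unknown covariance, and test whether $Y$ is independent of $X$. Given $e^h$ submodels of dimension $D$, the procedure of Verzelen and Villers is powerful once one submodel has a signal-to-noise ratio of order $\sqrt{h(D+h)}/n$. We replace this threshold by its minimum with $\sqrt p/n+p/n^{3/2}$, and prove that this minimum is optimal. For $k$-sparse alternatives with $\sqrt p\le k\le(1-\gamma)n$ we obtain, with no eigenvalue condition, the rate
$$\Big(\frac{\sqrt p}{n}+\frac{p\sqrt{k\log(ep/k)}}{n^2}\Big)\Big(\frac pk\Big)^{2k/(n-k)}.$$
When $p^{3/2}\log(ep/k)\le n^2$, this rate is minimax up to constants if $k\log(ep/k)\le n$, and up to a factor $\sqrt{\log p}$ otherwise.

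## 1 Introduction

Our setting is the regression model
$$Y=\theta^TX+\epsilon,\tag{1}$$
where $X\sim\mathcal N(0,\Sigma)$ has dimension $p\ge2$ and $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$. From $n$ independent copies $(\mathbf Y,\mathbf X)\in\mathbb R^n\times\mathbb R^{n\times p}$ we test "$\theta=0$". The only assumptions on the nuisance parameters are that $\sigma>0$ and that $\Sigma$ is nonsingular.

We fix $\alpha,\delta,\gamma\in(0,1)$ with $\alpha+\delta<1$. The letters $L$ and $c$ denote large and small positive constants that depend at most on these three numbers.

### 1.1 Presentation of the main results

A *model* $m$ is a linear subspace of $\mathbb R^p$, for instance the span of a set of coordinates. Write $X_m=(u^TX)_{u\in m}$ and
$$\kappa_m^2=\frac{\operatorname{var}(Y)-\operatorname{var}(Y|X_m)}{\operatorname{var}(Y|X_m)}.$$
A *$(D,h)$-collection* consists of at most $e^h$ models of dimension at most $D$.

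Following Baraud, Huet and Laurent [BHL], Verzelen and Villers [VV] run a Fisher test of level $\alpha_m$ on each model. Their main result [VV, Theorem 3] gives the following for a model of dimension $D_m\le(1-\gamma)n$. If $\alpha_m\ge e^{-(n-D_m)/10}$ and $\delta\ge2e^{-(n-D_m)/21}$, the power is at least $1-\delta$ as soon as
$$\kappa_m^2\ge\Delta(m):=\frac Ln\Big(\sqrt{D_m\log\tfrac{2}{\alpha_m\delta}}+\log\tfrac2{\alpha_m\delta}\Big).\tag{2}$$
For a $(D,h)$-collection with equal weights, $1\le h\le\gamma n/20$ and $n\ge L$, this threshold is
$$L\sqrt{h(D+h)}\,/\,n.\tag{3}$$
It holds for every $\Sigma$, and $\theta$ need not lie in any of the models. We prove three results, all for arbitrary $\Sigma$.

* The threshold (2) can be lowered to $\Delta(m)\wedge L(\sqrt p/n+p/n^{3/2})$, and the resulting form of (3) is optimal for all $(D,h,p,n)$ in its range (Corollary 3 and Theorem 5). For example, with $p=2n$ and all sets of $n/200$ coordinates, (3) is of constant order and the new threshold is of order $n^{-1/2}$.
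* When $\theta$ lies in one of the models, a second test does better still (Theorem 4).
* For $k$-sparse vectors with $k\ge\sqrt p$ and $p^{3/2}\log(ep/k)\le n^2$, we determine the minimax rate under unknown covariance and variance, a problem raised in [VV, Section 4.2]. The result extends to $k\log(ep/k)\gg n$, where we find the exact exponential factor (Theorem 6).

Our sparse bounds do not match when $p$ is much larger than $n^{4/3}$. We also make no claim of computational efficiency, since the tests solve a convex program that involves every model.

### 1.2 Application to Gaussian graphical models

Testing a neighbourhood in a graphical model amounts to testing that $\theta$ vanishes outside a given set $V$ of $d$ coordinates. Express $\mathbf Y$ and the other columns of $\mathbf X$ in an orthonormal basis of the orthogonal complement of the columns of $\mathbf X_V$. This yields $n-d$ independent centred Gaussian vectors whose covariance is that of $(Y,X_{V^c})$ given $X_V$. Our tests therefore apply with $(n-d,p-d)$ in place of $(n,p)$ and all variances conditioned on $X_V$. From now on $V=\emptyset$.

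### 1.3 Organization of the paper

Section 2 reviews earlier work and explains the approach. Section 3 defines the tests and studies their power and optimality. Section 4 treats sparse alternatives. Upper bounds are proved in Section 5 and lower bounds in Section 6.

## 2 Description of the approach

### 2.1 Connection with earlier tests

Sparse detection is well understood for independent or weakly correlated covariates [ITV, ACP, CCCTW]. If the spectrum of $\Sigma$ is bounded above and below and $p\ll n^2$, quadratic statistics attain the rate $\sqrt p/n$ without knowledge of $\Sigma$ [VG, CV2].

For arbitrary $\Sigma$ and $p\ge n$, the best bounds we know of are $k\log(ep/k)/n$ from [VV] and Verzelen's extension of it [V]. The extension carries a factor $\exp(Lk\log(ep/k)/n)$ with an unspecified constant, and its order is shown to be optimal for $k\le p^{1/3}$. For $k\ge\sqrt p$ the available lower bound is $\sqrt p/n$.

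Random projection tests [LJW, LKW] are the closest to ours in spirit. Their power guarantees involve a random signal direction or structural conditions on $(\theta,\Sigma)$. We learn the metric from the data instead, using the $D$-optimal designs of Kiefer and Wolfowitz [KW], and insert it in a regularized Hotelling statistic of the kind studied in [CPPW].

Our lower bounds use a sparse direction of small variance. Such negative spikes have been linked to sparse regression in work on computational hardness [BB, KKMR].

### 2.2 Principle of the testing procedure

Set $\beta=\Sigma\theta/\sqrt{\operatorname{var}Y}$ and $\Omega=\Sigma-\beta\beta^T$, so that $\Omega=\operatorname{cov}(X|Y)\succ0$. Then $\theta$ is proportional to $\Omega^{-1}\beta$, and
$$r(\theta):=\frac{\theta^T\Sigma\theta}{\sigma^2}=\beta^T\Omega^{-1}\beta,\qquad \kappa_m^2=\max_{u\in m\setminus\{0\}}\frac{\langle\beta,u\rangle^2}{u^T\Omega u}.\tag{4}$$
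Conversely, every pair $(\beta,\Omega)$ with $\Omega\succ0$ arises from a model (1) with $\operatorname{var}Y=1$.

Multiply $\mathbf X$ on the left by an orthogonal matrix that depends only on $\mathbf Y$ and has first row $\mathbf Y^T/\|\mathbf Y\|$. Given $\mathbf Y$, the resulting rows are independent, with
$$Z_0\sim\mathcal N(\chi\beta,\Omega),\qquad Z_1,\dots,Z_{n-1}\sim\mathcal N(0,\Omega),\tag{5}$$
where $\chi^2=\|\mathbf Y\|^2/\operatorname{var}Y$ has the $\chi^2_n$ law.

Let $J=\lceil1/\alpha\rceil$. For $S\succ0$ and $q\le n-1-J$, put
$$A=\Big(S^{-1}+\sum_{i=1}^qZ_iZ_i^T\Big)^{-1}.$$
The test $\psi_\alpha(S,q)$ rejects when
$$Z_0^TAZ_0>\max_{1\le j\le J}Z_{q+j}^TAZ_{q+j}.$$
It is powerful when both $\operatorname{tr}(S\Omega)$ and $u^TS^{-1}u$ are small, where $u$ is the direction of the signal. The matrix $\Omega$ cannot be estimated when $p>n$, but its restrictions to the models can. An optimal design turns these restrictions into one matrix $S$ that serves all the models.

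### 2.3 Minimax rates of testing

A test has level $\alpha$ if it rejects with probability at most $\alpha$ when $\theta=0$, whatever $\Sigma$ and $\sigma$. For a collection $\mathcal M$, let $\bar\rho^2(\mathcal M)$ be the infimum of the $x>0$ such that some test of level $\alpha$ has power at least $1-\delta$ at every $(\theta,\Sigma,\sigma)$ with $\max_{m\in\mathcal M}\kappa_m^2\ge x$. This is the quantity bounded by (3).

Define $\rho^2(\mathcal M)$ in the same way for the alternatives with $\theta\in\bigcup_{m\in\mathcal M}m$ and $r(\theta)\ge x$. Clearly $\rho^2(\mathcal M)\le\bar\rho^2(\mathcal M)$.

### 2.4 Notation

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For $M\succeq0$, the matrix $M\wedge t$ is obtained by truncating the eigenvalues of $M$ at $t$. A *standard* matrix has independent $\mathcal N(0,1)$ entries. The letter $C$ denotes numerical constants, and $a\asymp b$ means $cb\le a\le Lb$. Constants without an index may change from line to line.

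## 3 The testing procedure

### 3.1 Description of the procedure

Let $\mathcal M$ be a $(D,h)$-collection with $1\le D\le(1-\gamma)n$, and let $\mathcal U$ be the union of its models. We may assume that $\mathcal U$ spans $\mathbb R^p$. Otherwise we keep only the covariates in its span, which lowers $p$.

**The test $T^{(1)}_\alpha$.** With $q_0=q_0(\alpha,\delta)>J$ the constant of Lemma 7, set
$$q=(p+q_0)\wedge\Big\lfloor\frac{\gamma n^2}{4(n+h)}\Big\rfloor,\qquad n_1=n-1-q-J,\qquad \hat\Omega=\frac1{n_1}\sum_{i>q+J}Z_iZ_i^T.$$
Let $S$ maximize $\log\det S$ over $\operatorname{conv}\{uu^T:u\in\mathcal U,\ u^T\hat\Omega u=1\}$, and apply $\psi_\alpha(S,q)$.

**The test $T^{(2)}_\alpha$** (used when $D$ and $h$ are small compared with $n$). Take two disjoint subsamples of size $n'=\lfloor n/2\rfloor$, and let $(\mathbf Y,\mathbf X)$ denote the first. Let $\mathcal A(S)$ be the traceless part of $\mathbf XS\mathbf X^T/n'$. Let $S$ maximize
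$$\log\det S-p^2\|\mathcal A(S)\|_F^2\quad\text{over}\quad\operatorname{conv}\{uu^T:u\in\mathcal U,\ \|\mathbf Xu\|^2=n'\},\tag{6}$$
and put $B=\mathcal A(S)$. Reject if at least one of the following holds:

* (a) $n'\,\mathbf Y^TB\mathbf Y>\sqrt{6/\alpha}\,\|B\|_F\|\mathbf Y\|^2$;
* (b) $n'\|B\mathbf Y\|^2>(3/\alpha)\|B\|_F^2\|\mathbf Y\|^2$;
* (c) $\psi_{\alpha/3}(S,q)$ rejects on the second subsample, with the largest admissible $q$.

In both tests a strictly concave function is maximized over an almost surely compact convex set, so $S$ is well defined.

**Proposition 1.** *Both tests have level $\alpha$.*

### 3.2 Power of the tests

Our main result is the following.

**Theorem 2.** *Let $\mathcal M$ be a $(D,h)$-collection with $D\le(1-\gamma)n$ and $n^2\ge L(n+h)$. For every $(\theta,\Sigma,\sigma)$, the test $T^{(1)}_\alpha$ has power at least $1-\delta$ as soon as*
$$\max_{m\in\mathcal M}\kappa_m^2\ge L\Big(\frac{\sqrt p}n+\frac{p\sqrt{n+h}}{n^2}\Big)e^{2h/(n-D)}.$$

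The conditions under which (2) holds force $|\mathcal M|\le e^{n/10}$, and the exponential factor is then bounded. Running $T^{(1)}_{\alpha/2}$ together with the Fisher tests gives a direct improvement of [VV, Theorem 3].

**Corollary 3.** *Let $n\ge L$, and let the models and weights satisfy the conditions of (2), with $\sum_m\alpha_m\le\alpha/2$. There is a test of level $\alpha$ whose power is at least $1-\delta$ whenever some $m\in\mathcal M$ satisfies*
$$\kappa_m^2\ge\Delta(m)\wedge L\Big(\frac{\sqrt p}n+\frac p{n^{3/2}}\Big).$$

When $\theta$ belongs to a model, the second test replaces $n+h$ by the entropy of the collection.

**Theorem 4.** *Under the assumptions of Theorem 2, with $H=h+D\log(3n/D)$,*
$$\rho^2(\mathcal M)\le L\Big(\frac{\sqrt p}n+\frac{p\sqrt H}{n^2}\Big)e^{2h/(n-D)}.$$

### 3.3 Minimax lower bounds

**Theorem 5.** *Let $n\ge L$, $1\le D\le p\wedge(1-\gamma)n$ and $1\le h\le\gamma n/20$. With suprema over all $(D,h)$-collections,*
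$$\sup_{\mathcal M}\bar\rho^2(\mathcal M)\asymp\frac{\sqrt{h(D+h)}}n\wedge\Big(\frac{\sqrt p}n+\frac p{n^{3/2}}\Big),\tag{7}$$
$$\sup_{\mathcal M}\rho^2(\mathcal M)\ge c\Big[\frac{\sqrt{h(D+h)}}n\wedge\Big(\frac{\sqrt p}n+\frac{p\sqrt{D+h}}{n^2}\Big)\Big].\tag{8}$$

Thus (7) is the best possible form of (3). By (3) and Theorem 4, the bound (8) is sharp up to constants when $h\ge D\log(3n/D)$, and up to $\sqrt{\log(3n/D)}$ in general. In particular, $\rho^2$ and $\bar\rho^2$ can differ by a power of $n$, although the Bonferroni bound treats them alike.

## 4 Detecting non-zero coordinates

Let $\mathcal M(k,p)$ be the collection of coordinate subspaces of dimension $k$. Then $\rho^2_{k,p,n}:=\rho^2(\mathcal M(k,p))$ is the minimax rate against $k$-sparse vectors when $\Sigma$ and $\sigma$ are unknown. Set
$$h_k=k\log(ep/k),\qquad\mathcal E=(p/k)^{2k/(n-k)}.$$

**Theorem 6.** *Let $n\ge L$ and $\sqrt p\le k\le p\wedge(1-\gamma)n$. Then*
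$$c\Big[\frac{\sqrt p}n+\Big(\frac{p\sqrt{h_k\wedge n}}{n^2}\wedge\frac{\sqrt k\,p^{1/4}}n\Big)\Big]\mathcal E\ \le\ \rho^2_{k,p,n}\ \le\ L\Big[\frac{\sqrt p}n+\frac{p\sqrt{h_k}}{n^2}\Big]\mathcal E.\tag{9}$$
*If moreover $h_k\le n$ and $k\ge p^{3/2}/n$, then $\bar\rho^2(\mathcal M(k,p))\asymp\sqrt p/n+p/n^{3/2}$.*

The last assertion shows that Corollary 3 is also optimal for the coordinate models of [VV] in that range. We distinguish three regimes in (9).

* **$p^{3/2}\log(ep/k)\le n^2$ and $h_k\le n$.** Here
$$\rho^2_{k,p,n}\asymp\frac{\sqrt p}n+\frac{p\sqrt{k\log(ep/k)}}{n^2}.$$
For $p=n^{5/4}$ and $k=n^{0.9}$ the rate is $n^{-0.3}\sqrt{\log n}$. The earlier lower and upper bounds were $n^{-0.375}$ and $n^{-0.1}\log n$.

* **$p^{3/2}\log(ep/k)\le n^2$ and $h_k>n$.** The two sides differ by a factor of order $\sqrt{h_k/n}\le\sqrt{\log(ep/k)}$. For $k=\lfloor xn\rfloor$ and $p=\lfloor n^y\rfloor$, with $0<x<1$ and $1<y<4/3$, we get
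$$\rho^2_{k,p,n}=n^{\,y-\frac32+\frac{2x(y-1)}{1-x}+o(1)}.$$
This tends to zero if and only if $x<(3-2y)/(2y-1)$. So the condition $n\ge Lk\log(ep/k)$, conjectured in [VV, Section 4.1] to be minimal for their power bound, is not necessary for detecting a vanishing signal. The factor $\mathcal E$ comes from covariances that are nearly singular on sparse vectors.

* **$p^{3/2}\log(ep/k)\gg n^2$.** Both bounds remain valid, but the exact rate is open. The term $\sqrt k\,p^{1/4}$ is the one found by Carpentier and Verzelen [CV1] in the Gaussian vector model with unknown variance.

## 5 Proofs of Proposition 1 and Theorems 2 and 4

We use Gaussian concentration for Lipschitz functions and three classical bounds. Let $\Gamma$ be a standard $N\times D$ matrix.

**(F1)** [DS; HMT, Section 10] For fixed $A$, with probability at least $1-e^{-t^2/2}$ we have $\|\Gamma A\|\le\|A\|_F+(\sqrt N+t)\|A\|$. If $D\le N$, then with probability at least $1-2e^{-t^2/2}$ all singular values of $\Gamma$ are within $\sqrt D+t$ of $\sqrt N$.

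**(F2)** [HMT, Proposition 10.4] If $N-D\ge4$ and $t\ge1$, then
$$\mathbb P\Big(s_{\min}(\Gamma)\le\frac{N-D+1}{et\sqrt N}\Big)\le t^{-(N-D+1)}.$$

**(F3)** [LM, Lemma 1] For independent standard normal variables $\xi_j$, with probability at least $1-e^{-x}$,
$$\sum_ja_j(\xi_j^2-1)\le2\|a\|\sqrt x+2x\max_j(a_j)_+.$$
Coefficients of either sign are allowed, because $\log\mathbb Ee^{-s(\xi^2-1)}\le s^2$ for $s\ge0$.

### 5.1 Proof of Proposition 1

If $\theta=0$, the vectors $Z_0,Z_{q+1},\dots,Z_{q+J}$ are i.i.d. and independent of $A$. So $\psi_\alpha$ rejects with probability at most $1/(J+1)\le\alpha$. This handles $T^{(1)}_\alpha$ and rule (c).

For (a) and (b), note that $B$ is traceless and depends only on $\mathbf X$, while $w=\mathbf Y/\|\mathbf Y\|$ is uniform on the sphere and independent of $\mathbf X$. Given $\mathbf X$, the variable $n'w^TBw$ has mean zero and variance at most $2\|B\|_F^2$, and $n'\|Bw\|^2$ has mean $\|B\|_F^2$. The inequalities of Chebyshev and Markov give the level $\alpha/3$ for each rule. ∎

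### 5.2 Proof of Theorem 2

**Lemma 7.** *There is $q_0(\alpha,\delta)>J$ such that the following holds for $q_0\le q\le n-1-J$. Let $S\succ0$ be deterministic, let $T\ge1\vee\operatorname{tr}(S\Omega)$, and put $\Phi=\|(\Omega^{1/2}S\Omega^{1/2})\wedge(T/q)\|_F$. If some $u\neq0$ satisfies*
$$n\langle\beta,u\rangle^2\ge L\,\Phi\,(u^TS^{-1}u+q\,u^T\Omega u),$$
*then $\psi_\alpha(S,q)$ has power at least $1-\delta/2$.*

*Proof.* After a linear change of variables, $\Omega=I$ and $S$ is diagonal. Let $\Gamma$ be the standard matrix with rows $Z_1,\dots,Z_q$. Then
$$z^TAz=\min_{w\in\mathbb R^q}\big\{\|S^{1/2}(z-\Gamma^Tw)\|^2+\|w\|^2\big\}.$$
Use the index 1 for the coordinates with $S_{ii}>4T/q$, of which there are fewer than $q/4$, and the index 2 for the others. By (F1), with probability at least $1-3e^{-q/32}$,
$$s_{\min}(\Gamma_1)\ge\sqrt q/4,\qquad\|\Gamma_2S_2^{1/2}\|\le5\sqrt T.$$
The choice $w=\Gamma_1(\Gamma_1^T\Gamma_1)^{-1}z_1$ then gives $z^TAz\le2z_2^TS_2z_2+CT\|z_1\|^2/q$. Hence $A\preceq C(S\wedge(T/q))$ and $\|A\|_F\le C\Phi$.

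Put $s=\chi^2\beta^TA\beta$. By the Cauchy–Schwarz inequality,
$$s\ge\frac{\chi^2\langle\beta,u\rangle^2}{u^TS^{-1}u+\|\Gamma u\|^2}.$$
For $q_0$ large, with probability at least $1-\delta/4$ the bound on $\|A\|_F$ holds, $\chi^2\ge n/2$ and $\|\Gamma u\|^2\le2q\|u\|^2$. On this event $s\ge(L/C)\|A\|_F$.

Condition on $A$ and $\mathbf Y$. Each $Z_{q+j}^TAZ_{q+j}$ has mean $\operatorname{tr}A$ and variance $2\|A\|_F^2$. The variable $Z_0^TAZ_0$ has mean $\operatorname{tr}A+s$ and variance at most $2\|A\|_F^2+4s\|A\|_F$. Comparing all of them with $\operatorname{tr}A+s/2$ shows that the test accepts with probability at most
$$4s^{-2}\big(2(J+1)\|A\|_F^2+4s\|A\|_F\big),$$
which is at most $\delta/4$ for $L$ large. ∎

We turn to the theorem. Its assumptions give $q\ge q_0$ and $n-n_1\le2q\le\gamma n/2$, so $n_1-D\ge\gamma n/2$. Apply (F2) in each model with $t=(4e^h/\delta)^{1/(n_1-D+1)}$. With probability at least $1-\delta/4$,
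$$u^T\Omega u\le Le^{2h/(n_1-D)}\,u^T\hat\Omega u\qquad\text{for all }u\in\mathcal U.$$
The choice of $q$ ensures that
$$\frac{2h}{n_1-D}-\frac{2h}{n-D}\le\frac{8hq}{\gamma^2n^2}\le\frac2\gamma.$$
Therefore $\operatorname{tr}(S\Omega)\le T:=Le^{2h/(n-D)}$, and $\Phi^2\le(T/q)\operatorname{tr}(S\Omega)\le T^2/q$.

At the maximizer $S$, the derivative of $\log\det$ towards any admissible $uu^T$ is nonpositive. This is the Kiefer–Wolfowitz inequality
$$u^TS^{-1}u\le p\,u^T\hat\Omega u\qquad(u\in\mathcal U).$$
By (4), we can fix $u\in\mathcal U$ with $u^T\Omega u=1$ and $\langle\beta,u\rangle^2=\max_m\kappa_m^2$. With probability at least $1-\delta/4$, we have $u^T\hat\Omega u\le4/\delta$.

The matrix $S$ is independent of $(\mathbf Y,Z_0,\dots,Z_{q+J})$. So Lemma 7 applies conditionally on $S$ once $n\max_m\kappa_m^2\ge LT(p+q)/\sqrt q$. Finally, $(p+q)/\sqrt q\le L(\sqrt p+p\sqrt{n+h}/n)$. ∎

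### 5.3 A uniform inequality

The matrix $S$ in (6) depends on $\mathbf X$. The next result shows that $\|\mathcal A(S)\|_F$ nevertheless controls the quantity $\Phi$ of Lemma 7.

In this subsection $\mathbf X$ is a standard $n\times p$ matrix, $\hat\Sigma=\mathbf X^T\mathbf X/n$, $W(M)=\mathbf XM\mathbf X^T/n$, and $\mathcal A(M)$ is the traceless part of $W(M)$. All constants are numerical and $n\ge C$.

**Proposition 8.** *Let $K$ be the set of unit vectors in the models of a $(D,h)$-collection, with $D\le n$ and $H=h+D\log(3n/D)\le cn$. With probability at least $1-Ce^{-cn}$, we have $1/4\le u^T\hat\Sigma u\le4$ on $K$, and*
$$\|M\wedge1\|_F^2\le C\big(\|\mathcal A(M)\|_F^2+H\big)\qquad\text{for all }M\in\operatorname{conv}\{nuu^T:u\in K\}.$$

The proof compares both sides with
$$\Xi(M)=\operatorname{tr}\big(\hat\Sigma\,M\,(M\wedge1)\big).$$

**Lemma 9.** *Let $K_0$ be a set of at most $e^H$ unit vectors, with $H\ge1$. With probability at least $1-2e^{-nH}$,*
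$$\|M\wedge1\|_F^2\le C(\Xi(M)+H)\qquad\text{for all }M\in\operatorname{conv}\{nuu^T:u\in K_0\}.$$

*Proof.* For a sequence $u_1,\dots,u_{2n}$ in $K_0$, let $U_l$ be the matrix with columns $u_1,\dots,u_{l-1}$, and set
$$b_l=(I+U_l^TU_l)^{-1}U_l^Tu_l,\qquad P_l=U_l(I+U_l^TU_l)^{-1}U_l^T,\qquad a_l=U_lb_l=P_lu_l.$$

*Step 1: two inequalities valid for all sequences.* Let $x\sim\mathcal N(0,I_p)$ and $y_l=\langle x,u_l\rangle+\xi_l$, with independent standard normal $\xi_l$. The conditional mean of $y_l$ given $y_1,\dots,y_{l-1}$ is $\hat y_l=\sum_{j<l}(b_l)_jy_j$, and its conditional variance is at most 2. Successive conditioning gives
$$\mathbb E\exp\Big(-\tfrac12\sum_l(y_l-\hat y_l)\hat y_l-\tfrac14\sum_l\hat y_l^2\Big)\le1.$$
Apply Jensen's inequality in $\xi$, and take the product over the $n$ rows of $\mathbf X$:
$$\mathbb E\exp\Big(\frac n4\sum_l\big[\|b_l\|^2+a_l^T\hat\Sigma a_l-2u_l^T\hat\Sigma a_l\big]\Big)\le1.$$
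There are at most $e^{2nH}$ sequences. So with probability at least $1-e^{-nH}$ they all satisfy
$$\sum_l\|b_l\|^2\le\sum_l\big(2u_l^T\hat\Sigma a_l-a_l^T\hat\Sigma a_l\big)+12H.\tag{10}$$

Next let $P_l$ and $P_l'$ come from two sequences. Since $0\preceq P_l,P_l'\preceq I$, the symmetric part of $P_lP_l'$ has operator norm at most 1 and squared Frobenius norm at most $\operatorname{tr}(P_lP_l')$. Use (F3) with $x=6nH$ and a union bound. With probability at least $1-e^{-nH}$, for all $l$ and all pairs of sequences,
$$\operatorname{tr}(\hat\Sigma P_lP_l')\le2\operatorname{tr}(P_lP_l')+18H.\tag{11}$$

*Step 2: random sequences.* Fix $\mathbf X$ satisfying (10) and (11). Write $M=nS$ with $S=\int uu^Td\pi(u)$, and put $F=M\wedge1$. Draw the $u_l$ independently from $\pi$. Expectations now refer to this draw only, and we set $\bar P_l=\mathbb EP_l$.

We have $\bar P_l\preceq I$ and $\bar P_l\preceq\mathbb EU_lU_l^T\preceq2M$. Comparing eigenvalues gives $\|\bar P_l\|_F\le2\|F\|_F$. Averaging (11) over two independent sequences yields
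$$\operatorname{tr}(\hat\Sigma\bar P_l^2)\le8\|F\|_F^2+18H.\tag{12}$$

Now let $j=l-1\ge n$. In the identity $z^TP_lz=\max_b\{2z^TU_lb-\|U_lb\|^2-\|b\|^2\}$, take $b=U_l^Tw$ and average:
$$z^T\bar P_lz\ge2j\,z^TSw-j\,w^TS\big(2I+(j-1)S\big)w.$$
The choice $w=(2I+(j-1)S)^{-1}z$ shows that $\bar P_l\succeq jS(2I+(j-1)S)^{-1}\succeq F/3$.

Let $R=S^+F$, where $S^+$ is the pseudo-inverse. Then
$$\mathbb E\langle U_l^TRu_l,b_l\rangle=\operatorname{tr}(F\bar P_l)\ge\|F\|_F^2/3,\qquad\mathbb E\|U_l^TRu_l\|^2=j\|F\|_F^2.$$
By Cauchy–Schwarz, $\mathbb E\|b_l\|^2\ge\|F\|_F^2/(18n)$ for $n<l\le2n$. So the left side of (10) has mean at least $\|F\|_F^2/18$.

*Step 3: the right side of (10).* Let $\Pi$ be the spectral projection of $M$ on the eigenvalues larger than 1, so that
$$\Xi(M)=\operatorname{tr}(\hat\Sigma M\Pi)+\operatorname{tr}\big(\hat\Sigma M^2(I-\Pi)\big).$$
We have
$$2u_l^T\hat\Sigma a_l-a_l^T\hat\Sigma a_l\le u_l^T\Pi\hat\Sigma\Pi u_l+2u_l^T(I-\Pi)\hat\Sigma P_lu_l.$$
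The first term on the right has mean at most $\Xi(M)/n$. The second has mean
$$\frac2n\operatorname{tr}\big(M(I-\Pi)\hat\Sigma\bar P_l\big)\le\frac2n\sqrt{\Xi(M)\operatorname{tr}(\hat\Sigma\bar P_l^2)}.$$
Summing over $l$ and using (12), we obtain
$$\|F\|_F^2/18\le2\,\Xi(M)+4\sqrt{\Xi(M)(8\|F\|_F^2+18H)}+12H.$$
The lemma follows. ∎

**Lemma 10.** *Fix $M\succeq0$. With probability at least $1-Ce^{-c_0n^2}$ the following holds. Whenever $W(M)=yI+B+R$ with $y\in\mathbb R$, $\|B\|_F^2\le Q$, $\|R\|_*\le Q$ and $Q\le n$,*
$$\Xi(M)\le C\sqrt Q\,\|M\wedge1\|_F+CQ.$$

*Proof.* Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $M$, padded with zeros. Put $F=M\wedge1$, $q=\lfloor n/2\rfloor$ and $\nu=\|M\wedge\mu_q\|_F$, so that $q\mu_q^2\le\nu^2$. We can write $W(M)=n^{-1}\sum_i\mu_ig_ig_i^T$ with independent $g_i\sim\mathcal N(0,I_n)$, and then
$$\Xi(M)=n^{-1}\sum_i\mu_i(\mu_i\wedge1)\|g_i\|^2.$$

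*Step 1: $\nu\le C\sqrt Q$.* We first record a fact. Let $\Gamma$ be standard with $q$ rows, and suppose $bq\|A\|^2\le\|A\|_F^2$ for some $b\in(0,1]$. Then, with probability at least $1-2e^{-c_bq^2}$, the matrix $\Gamma A$ has at least $c_bq$ singular values that are at least $c_b\|A\|_F$.

Indeed, its singular values $s_i$ satisfy $\mathbb E\sum s_i^2=q\|A\|_F^2$ and
$$\mathbb E\sum s_i^4=q\|A\|_F^4+q(q+1)\|AA^T\|_F^2\le3q\|A\|_F^4/b.$$
Hölder's inequality gives $\mathbb E\|\Gamma A\|_*\ge\sqrt{b/3}\,q\|A\|_F$. The maps $\Gamma\mapsto\|\Gamma A\|_*$ and $\Gamma\mapsto\|\Gamma A\|_F$ are Lipschitz with constants $\sqrt q\|A\|$ and $\|A\|$. So with the stated probability $\sum s_i\ge\frac12\sqrt{b/3}\,q\|A\|_F$ and $\sum s_i^2\le4q\|A\|_F^2$. Cauchy–Schwarz then gives the fact.

Assume $\nu>0$, and let $\mathbf X_1,\mathbf X_2$ be disjoint blocks of $q$ rows of $\mathbf X$. Apply the fact to $\mathbf X_2$ and $A=M\wedge\mu_q$. Since $M^2\succeq A^2$, the matrix $\mathbf X_2M$ has $cq$ singular values above $c\nu$. Hence $M\mathbf X_2^T\mathbf X_2M\succeq c\nu^2P$ for a projection $P$ of rank at least $cq$ that is independent of $\mathbf X_1$. Applying the fact to $\mathbf X_1$ and $P$ gives $\|\mathbf X_1M\mathbf X_2^T\|_*\ge cq^{3/2}\nu$.

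The matrix $\mathbf X_1M\mathbf X_2^T/n$ is an off-diagonal block of $B+R$. Therefore $c\sqrt n\,\nu\le\|B+R\|_*\le2\sqrt{nQ}$.

*Step 2: the terms $i>q$.* By (F3) with $x=n^2$, with probability at least $1-e^{-n^2}$ their contribution to $\Xi(M)$ is at most $n^{-1}\sum_{i>q}\mu_i^2\|g_i\|^2\le C\nu^2$.

*Step 3: the terms $i\le q$.* Split $W(M)=W_1+W_2$ according to whether $i\le q$ or $i>q$. Take an eigenbasis of $W_1$, ordered by decreasing eigenvalue. Let $G$ be diagonal in this basis, with first $q$ entries $\mu_i\wedge1$ and with the remaining entries equal to the common value that makes $\operatorname{tr}G=0$. Then
$$\|G\|\le1,\qquad\|G\|_F\le\sqrt2\,\|F\|_F,\qquad G\succeq-q^{-1/2}\|F\|_F\,I.$$
The matrix $(\sqrt{\mu_i\mu_j}\langle g_i,g_j\rangle/n)_{i,j\le q}$ has the same nonzero eigenvalues as $W_1$. Von Neumann's trace inequality gives
$$n^{-1}\sum_{i\le q}\mu_i(\mu_i\wedge1)\|g_i\|^2\le\operatorname{tr}(GW_1)=\operatorname{tr}(GB)+\operatorname{tr}(GR)-\operatorname{tr}(GW_2).$$
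The first two terms on the right sum to at most $\sqrt{2Q}\,\|F\|_F+Q$.

The matrix $G$ is traceless and independent of $W_2$. Given $G$, the variable $-\operatorname{tr}(GW_2)$ is thus a centred sum as in (F3), with $\|a\|\le\sqrt2\,\nu\|F\|_F/n$ and $\max_j(a_j)_+\le\nu\|F\|_F/(nq)$. It is at most $C\nu\|F\|_F$ with probability at least $1-e^{-n^2}$. Together with Steps 1 and 2, this proves the lemma. ∎

*Proof of Proposition 8.* The bounds on $u^T\hat\Sigma u$ follow from (F1) and a union bound over the models.

Take a $(D/n)$-net of the unit sphere of each model, of size at most $(3n/D)^D$. The union $K_0$ of these nets has at most $e^H$ points. Let $N=\lceil c_0n^2/(4H)\rceil$, and let $\mathcal S$ be the set of matrices $\frac nN\sum_{l\le N}u_lu_l^T$ with $u_l\in K_0$. Since $|\mathcal S|\le e^{c_0n^2/2}$, we may assume that Lemmas 9 and 10 hold for every element of $\mathcal S$.

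Let $M=n\int uu^Td\pi(u)$ with $\pi$ a distribution on $K$. Rounding each $u$ to the net of its model gives a matrix $M_0$ with
$$\|M-M_0\|_*\le2D,\qquad\|W(M-M_0)\|_*\le8D.$$
We now use Maurey's sampling argument [P]. Averaging $N$ independent draws from the rounded distribution gives a random $M_1\in\mathcal S$ with
$$\mathbb E\big[\|M_1-M_0\|_F^2+\|W(M_1-M_0)\|_F^2\big]\le17n^2/N\le CH.$$
Fix a realization satisfying this bound. Then $W(M_1)$ has a decomposition as in Lemma 10 with $Q=C(\|\mathcal A(M)\|_F^2+H)$.

If $Q>n$ we are done, because $\|M\wedge1\|_F^2\le\operatorname{tr}M=n$. Otherwise Lemmas 9 and 10 give $\|M_1\wedge1\|_F^2\le CQ$. By Mirsky's inequality for eigenvalues,
$$\big|\|M\wedge1\|_F-\|M'\wedge1\|_F\big|\le\|M-M'\|_F\wedge\|M-M'\|_*^{1/2}\qquad(M,M'\succeq0).$$
Applying this to $(M,M_0)$ and to $(M_0,M_1)$ completes the proof. ∎

### 5.4 Proof of Theorem 4

If $H\ge cn$ or $p\le n$, the bound follows from Theorem 2. So assume $H\le cn$ with $c$ small, and $p>n$. To lighten notation, write $n$ for the subsample size $n'$, and put $\Delta=\sqrt p/n+p\sqrt H/n^2$ and $r=r(\theta)$.

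It suffices to show that $T^{(2)}_\alpha$ has power at least $1-\delta$ when
$$r/(1+r)\ge L_1\Delta,\tag{13}$$
for a large constant $L_1$. Indeed, if $\Delta\le1/(2L_1)$, then $r\ge2L_1\Delta$ implies (13). If $\Delta>1/(2L_1)$, then (3) already gives $\rho^2(\mathcal M)\le L\Delta$.

The procedure is invariant under linear changes of variables and under rescaling of $Y$, so we take $\Sigma=I$ and $\sigma=1$. Condition on a first design $\mathbf X$ in the event of Proposition 8, which has probability at least $1-\delta/2$. Put
$$f=\mathbf X\theta,\qquad u=\sqrt n\,\theta/\|f\|,\qquad a=f^TBf/\|f\|^2.$$
Since $B$ is traceless, $a=\operatorname{tr}(B\,\mathcal A(uu^T))$. The derivative of (6) at $S$ towards $uu^T$ is nonpositive, that is,
$$u^TS^{-1}u+2p^2\|B\|_F^2\le p+2p^2a.\tag{14}$$

*Case 1: $a\ge1/(2p)$.* Then $B\ne0$, and (14) gives $\|B\|_F^2\le2a$. Hence $a\ge\|B\|_F/(2\sqrt p)$. Let $\Lambda=1+\|f\|^2/n$ and write $\mathbf Y=f+\boldsymbol\epsilon$. By the inequalities of Markov and Chebyshev, with probability at least $1-\delta/2$,
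$$\|\mathbf Y\|^2\le Ln\Lambda,\qquad\|B\boldsymbol\epsilon\|+|\boldsymbol\epsilon^TB\boldsymbol\epsilon|\le L\|B\|_F,\qquad|f^TB\boldsymbol\epsilon|\le L\|Bf\|.$$
Suppose that on this event neither (a) nor (b) rejects. From (b) we get $\|Bf\|\le L\sqrt\Lambda\,\|B\|_F$. From (a) we then get $f^TBf\le L\Lambda\|B\|_F$. It follows that $\|f\|^2/\Lambda\le L\sqrt p$. As $\|f\|^2\ge nr/4$, this contradicts (13) for $L_1$ large.

*Case 2: $a<1/(2p)$.* Now (14) gives $u^TS^{-1}u\le2p$ and $\|\mathcal A(S)\|_F^2\le1/p$. Both $\operatorname{tr}S$ and $\|u\|^2$ lie in $[1/4,4]$, and $\Omega\preceq I$. Apply Proposition 8 to $M=nS/\operatorname{tr}S$. With $T=4$ and $q\ge n/2$, the quantity in Lemma 7 satisfies
$$\Phi\le\|S\wedge(8/n)\|_F\le C\big(p^{-1/2}+\sqrt H/n\big).$$
Moreover $u^TS^{-1}u+q\,u^T\Omega u\le6p$ and $\langle\beta,u\rangle^2=\|u\|^2r/(1+r)$. So (13) implies the hypothesis of Lemma 7 on the second subsample, and (c) rejects with probability at least $1-\delta/2$. ∎

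## 6 Proofs of Theorems 5 and 6

### 6.1 A general lower bound

Let $\pi$ be a distribution on unit vectors lying in the models of $\mathcal M$. The pair $(\mathcal M,\pi)$ may itself be random. Let $v,v'$ be conditionally independent draws from $\pi$, and put $\omega=\langle v,v'\rangle$.

**Lemma 11.** *There is $\zeta=\zeta(\alpha,\delta)>0$ with the following property. Let $n\ge L$, $0<\lambda<1$ and*
$$0<s\le\zeta\big[n\wedge(\sqrt p\vee\lambda p/\sqrt n)\big].\tag{15}$$

*(i) If $\mathbb E[(1-\lambda^2\omega^2)^{-n/2}e^{t\omega}]\le(1+\zeta)e^{t^2/(2p)}$ for $0\le t\le2s$, then $\rho^2(\mathcal M)\ge\dfrac{s}{2n(1-\lambda)}$ for some realization of $\mathcal M$.*

*(ii) If $\mathbb Ee^{t\omega}\le(1+\zeta)e^{t^2/(2p)}$ for $0\le t\le2s$, then $\bar\rho^2(\mathcal M)\ge\dfrac s{2n}$ for some realization of $\mathcal M$.*

The idea is that a random covariance leaves the scale of $Z_0$ uncertain, and this uncertainty absorbs the energy of the signal.

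*Proof. Step 1: the priors.* Put
$$N=\lceil400n/\lambda^2\rceil,\qquad\bar w=(N-n+1)/N,\qquad\eta=(1-\lambda)(1+\lambda/2).$$
Let $\Omega_0=\Gamma^T\Gamma/N$, with $\Gamma$ standard of size $N\times p$. We always take $\operatorname{var}Y=1$. Under the null, $(\beta,\Omega)=(0,\Omega_0)$. Under the alternative, $\beta=\sqrt{\bar ws/n}\,v$ with $v\sim\pi$, and
$$\Omega=\eta vv^T+(I-vv^T)\Omega_0(I-vv^T)\ \text{ in case (i)},\qquad\Omega=\Omega_0\ \text{ in case (ii)}.$$
These matrices may be singular. To obtain admissible parameters, replace $\Omega_0$ by $\Omega_0+\varsigma I$. This replaces the matrix $W$ below by $W+\varsigma I$, so the laws of the data converge in total variation as $\varsigma\to0$. We may therefore compute distances with $\varsigma=0$.

In case (i), (4) shows that $\theta$ is proportional to $v$ and that $r(\theta)=\bar ws/(n\eta)\ge s/(2n(1-\lambda))$. In case (ii), $\max_m\kappa_m^2\ge\bar ws/(n\,v^T\Omega v)\ge s/(2n)$, except with prior probability $e^{-cn}$. It thus suffices to show that the total variation distance between the two mixtures has mean at most $C\sqrt\zeta$.

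*Step 2: a latent Wishart matrix.* Stack the vectors (5) in a matrix $Z$, with $Z_0$ as last row, and let $e$ be the last basis vector of $\mathbb R^n$. A matrix with $n$ independent $\mathcal N(0,\Omega_0)$ rows can be written $G\Gamma/\sqrt N$, with $G$ standard of size $n\times N$. Given $W=GG^T/N$, its columns are independent $\mathcal N(0,W)$.

So given $(\mathbf Y,W)$, the null law of $Z$ is $P_W=\mathcal N(0,W\otimes I_p)$. Given also $v$, the alternative law $Q_v$ is Gaussian with mean $\tau ev^T$, where $\tau^2=\chi^2\bar ws/n$. Its covariance is $W\otimes(I-vv^T)+\eta I_n\otimes vv^T$ in case (i), and $W\otimes I_p$ in case (ii).

Let $w=1/(e^TW^{-1}e)$. By the Bartlett decomposition, $Nw\sim\chi^2_{N-n+1}$ and $w$ is independent of $W-wee^T\succeq0$. Put $b=s/p$ if $s>\zeta\sqrt p$, and $b=0$ otherwise. Then $b\le\zeta\lambda/\sqrt n$ by (15). Define
$$W'=W+\frac{bw}{1-b}\,ee^T,$$
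which amounts to replacing $w$ by $w/(1-b)$. By Pinsker's inequality, the laws of $W$ and $W'$ are within $Cb\sqrt N\le C\zeta$ in total variation. We may therefore compare $\int Q_v\,d\pi(v)$ with $P_{W'}$ instead of $P_W$.

Set $t=\tau^2/(w(1+b))$. By (F1) and Chebyshev's inequality, outside an event of probability $C\zeta$,
$$\|W-I\|\le\lambda/4,\qquad|t-s|\le s/\sqrt{\zeta n}\le s.$$
Fix such a pair $(\mathbf Y,W)$. Then
$$\eta I\preceq W\preceq W'\preceq W/(1-b)\preceq(1+\lambda/2)I.\tag{16}$$

*Step 3: the second moment.* Multiply $Z$ on the left by $W'^{-1/2}$, so that $P_{W'}$ becomes standard. Let $g$ be the unit vector in the direction of $W'^{-1/2}e$. Then $W$ becomes $I-bgg^T$, and $Q_v$ has mean $\mu_v=\sqrt{t(1-b^2)}\,gv^T$. Write its covariance as $I-B_v$. In case (i), (16) gives
$$bgg^T\otimes I\ \preceq\ B_v\ \preceq\ bgg^T\otimes(I-vv^T)+\lambda I\otimes vv^T.\tag{17}$$
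A Gaussian integration gives
$$\int\frac{dQ_v\,dQ_{v'}}{dP_{W'}}=\det(I-B_vB_{v'})^{-1/2}\exp\Big(\tfrac12\max_z\big\{\|z\|^2-d_v(z)-d_{v'}(z)\big\}\Big),$$
where $d_v(z)=\langle z-\mu_v,(I-B_v)^{-1}(z-\mu_v)\rangle$ and matrices are viewed as vectors.

The exponent can only increase if $B_v$ and $B_{v'}$ are replaced by the lower bound in (17). The maximum is then attained at $z=(\mu_v+\mu_{v'})/(1+b)$, and the exponent equals $t(\omega-b)$.

Since $\det(I-B_vB_{v'})=\det(I-B_v^{1/2}B_{v'}B_v^{1/2})$, the determinant is nonincreasing in each of the two matrices. With the upper bound in (17) it equals
$$(1-\lambda^2\omega^2)^{n-1}(1-b^2)^{p-2}\big[(1-\lambda b)^2-(\lambda-b)^2\omega^2\big].$$
As $0\le\lambda-b\le\lambda(1-\lambda b)$, this is at least $(1-b)^2(1-b^2)^p(1-\lambda^2\omega^2)^n$.

In case (ii), $B_v=bgg^T\otimes I$. The exponent is again $t(\omega-b)$, and the determinant is $(1-b^2)^p$.

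In both cases, averaging over $(\pi,v,v')$ and using the hypothesis bounds one plus the mean chi-square divergence by
$$(1+\zeta)\frac{e^{-tb+t^2/(2p)}}{(1-b)(1-b^2)^{p/2}}\le(1+\zeta)\exp\Big(2b+pb^4+\frac{(t-pb)^2}{2p}\Big).$$
If $b=0$, the last exponent is at most $2\zeta^2$. If $b=s/p$, then (15) gives $pb^4=sb^3\le\zeta$ and $(t-s)^2/p\le s^2/(\zeta np)\le\zeta$. So the mean chi-square divergence is at most $C\zeta$, and the mean total variation distance is at most $C\sqrt\zeta$. ∎

### 6.2 Proof of Theorem 5

The upper bound in (7) follows from (3) and Theorem 2.

For the lower bounds, let $\mathcal M$ consist of $N=\lfloor e^h\rfloor$ independent uniformly distributed subspaces of dimension $D$. Let $\pi$ pick one of them uniformly, and then a uniform unit vector in it. Let $\omega_j$ denote one coordinate of a uniform point on the sphere of $\mathbb R^j$. The law of $\omega$ is the mixture of those of $\omega_p$ and $\omega_D$, with weights $1-1/N$ and $1/N$.

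We have $\mathbb Ee^{y\omega_j}\le e^{y^2/(2j)}$ for all $y$. Integrating over $y\sim\mathcal N(t,2a)$ gives, for $0\le a\le j/4$,
$$\mathbb Ee^{t\omega_j+a\omega_j^2}\le\exp\Big(\frac{t^2}{2j}+\frac{2a}j+\frac{2at^2}{j^2}\Big).\tag{18}$$
Let $c_1$ be small, and suppose that
$$0\le t\le c_1\sqrt{h(D+h)},\qquad0\le a\le c_1((D+h)\wedge p),\qquad at^2\le c_1p^2.$$
Then $\mathbb Ee^{t\omega_D+a\omega_D^2}\le e^{Cc_1h}$. This follows from (18) if $D\ge h$, and from $|\omega_D|\le1$ if $D<h$. Since $(e^{Cc_1h}-1)/N\le C'c_1$, using (18) with $j=p$ gives, for $c_1$ small enough,
$$\mathbb Ee^{t\omega+a\omega^2}\le(1+\zeta)e^{t^2/(2p)}.$$

For (7), take $a=0$ and $\lambda=1/2$, let $s/n$ be a small multiple of the right side of (7), and apply Lemma 11(ii).

For (8), take $a=c_1((D+h)\wedge p)$ and $\lambda^2=a/n\le1/2$, so that $(1-\lambda^2\omega^2)^{-n/2}\le e^{a\omega^2}$. Let $s/n$ be a small multiple of the bracket in (8). Condition (15) holds because $\lambda p/\sqrt n=p\sqrt a/n$, and because $p\sqrt{D+h}/n\le\sqrt p$ when $p<D+h\le n$. For $t\le2s$, it implies $at^2/p^2\le4\zeta^2(a/p\vee a^2/n^2)\le c_1$. Lemma 11(i) concludes the proof. ∎

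### 6.3 Proof of Theorem 6

**Upper bounds.** The collection $\mathcal M(k,p)$ is a $(k,h_k)$-collection. Since $p\le n^2$, we have $n^2\ge L(n+h_k)$ for $n$ large. Also $e^{2h_k/(n-k)}\le e^{2/\gamma}\mathcal E$.

If $p\ge n$, then $H\le3h_k$ in Theorem 4. If $p<n$, then $H\le Cn$ and $p\sqrt H/n^2\le C\sqrt p/n$. This proves the upper bound in (9). The upper bound on $\bar\rho^2$ is Theorem 2.

**The prior.** The bound $\rho^2_{k,p,n}\ge c\sqrt p/n$ for $k\ge\sqrt p$ already holds with $\Sigma=I$, by [VV, Theorem 7]. It gives both lower bounds when $p\le n$. So assume $p>n$, and hence $k\ge\sqrt n$.

Under $\pi$, the support of $v$ is a uniform set of $k$ coordinates. The restriction of $v$ to this support is uniform on
$$\mathcal C=\big\{x\in\mathbb R^k:\ \|x\|=1,\ \tfrac1{2\sqrt k}\le|x_j|\le\tfrac2{\sqrt k}\ \text{for all }j\big\}.$$
A Gaussian vector whose entries all have modulus in $[1,2]$ falls in $\mathcal C$ after normalization. So $\mathcal C$ has normalized surface measure at least $4^{-k}$.

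**Lemma 12.** *There is $c_1=c_1(\zeta)\in(0,1/24]$ such that, if $k\ge1/c_1$, $0\le t\le c_1\sqrt k\,p^{1/4}$, $0\le a\le c_1h_k$ and $at^2\le c_1p^2$, then*
$$\mathbb Ee^{t\omega+a\omega^2}\le(1+\zeta/2)\,e^{t^2/(2p)}.$$

For $t=0$, bounds of this kind are known from sparse principal component analysis [CMW]. Here we also need the exact coefficient of $t^2$.

*Proof.* Condition on $v$ and on the multiset of the $|v_i'|$. Then $v'$ has independent uniform signs and uniformly permuted moduli. Permutation distributions are negatively associated [JP], so the mean of a product of nonnegative increasing functions of distinct coordinates is at most the product of their means. Hence, conditionally,
$$\mathbb Ee^{y\omega}=\mathbb E\prod_j\cosh(yv_jv_j')\le\exp\Big(\frac1p\sum_{i,j}\big(\cosh(yv_jv_i')-1\big)\Big).$$
The function $(\cosh x-1)/x^2$ increases with $|x|$, and $|v_jv_i'|\le4/k$. Therefore
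$$\log\mathbb Ee^{y\omega}\le\Lambda(y):=\frac{k^2}{16p}\big(\cosh(4y/k)-1\big).$$
Since $t\le k$, we have $\Lambda(t)\le t^2/(2p)+Ct^4/(pk^2)\le t^2/(2p)+Cc_1$ and $0\le\Lambda'(t)\le Ct/p$.

Let $x\sim\mathcal N(0,2a)$ and $\mathcal B=\{|x|\le3a+k\}$. For fixed $\omega\in[-1,1]$,
$$\mathbb E_x[e^{x\omega}\mathbf 1_{\mathcal B}]=e^{a\omega^2}\,\mathbb P(|x+2a\omega|\le3a+k)\ge(1-e^{-k})e^{a\omega^2}.$$
For $|y|\le2k+3a$, the bound $a\le h_k/24$ gives $\Lambda''(y)\le e^{8+12a/k}/p\le C/\sqrt{pk}$. Taylor's formula on $\mathcal B$ yields
$$(1-e^{-k})\,\mathbb Ee^{t\omega+a\omega^2}\le\mathbb E_x[e^{\Lambda(t+x)}\mathbf 1_{\mathcal B}]\le e^{\Lambda(t)}\,\mathbb E_x\exp\Big(\Lambda'(t)x+\frac{Cx^2}{\sqrt{pk}}\Big).$$
Now $a/\sqrt{pk}\le c_1\sqrt{k/p}\,\log(ep/k)\le2c_1$ and $a\Lambda'(t)^2\le Cc_1$. The last expectation is therefore at most $e^{Cc_1}$, which proves the lemma. ∎

**The lower bound on $\bar\rho^2$.** Take $a=0$, $\lambda=1/2$ and $s=c(p/\sqrt n\wedge\sqrt k\,p^{1/4})$. When $k\ge p^{3/2}/n$, this minimum is $p/\sqrt n$. Lemmas 12 and 11(ii) give the claim.

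**The lower bound in (9) when $h_k\le L_1n$.** The constant $L_1$ is fixed below. In this case $\mathcal E$ is bounded. Take
$$a=c_1(h_k\wedge n),\qquad\lambda^2=a/n,\qquad s=c\Big(\frac{p\sqrt{h_k\wedge n}}n\wedge\sqrt k\,p^{1/4}\Big).$$
For $c$ small, (15) holds, and so do the conditions of Lemma 12 for $t\le2s$. Since $(1-\lambda^2\omega^2)^{-n/2}\le e^{a\omega^2}$, Lemma 11(i) gives $\rho^2_{k,p,n}\ge s/(2n)$. Together with the bound $c\sqrt p/n$, this is the claim.

**The lower bound in (9) when $h_k>L_1n$.** Put
$$\ell=\frac{k\log(p/k)}{n-k+1}\ge L_1-1,\qquad1-\lambda=L_2e^{-2\ell},\qquad s=c\Big(\frac p{\sqrt n}\wedge\sqrt k\,p^{1/4}\Big).$$
We choose $L_2$ first. We then take $L_1\ge1/c_1$ so large that, in particular, $\lambda\ge1/2$. Condition (15) holds for $c$ small. It remains to check the hypothesis of Lemma 11(i) for $t\le2s\le n$.

On $\{|\omega|\le1/2\}$ we have $(1-\lambda^2\omega^2)^{-n/2}\le e^{n\omega^2}$. By Lemma 12 with $a=n$, this event contributes at most $(1+\zeta/2)e^{t^2/(2p)}$.

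For the complementary event, let $0<x\le1/2$ and suppose that $1-|\omega|\le x$. Then $\|v\mp v'\|^2\le2x$ for one choice of sign. Let $O$ be the size of the intersection of the two supports. The lower bound on the entries gives $O\ge k(1-4x)$, and the upper bound gives $O\ge k/8$. Moreover $\mathbb P(O\ge j)\le2^k(k/p)^j$.

Given $v$ and the support of $v'$, the vector $v'$ must lie in one of two sets of diameter at most $\sqrt{8x}$. A subset of the sphere of $\mathbb R^k$ with diameter $d$ has normalized measure at most $d^{k-1}$. The conditional probability is thus at most $2\cdot4^k(8x)^{(k-1)/2}$. With $\varphi(x)=(1-4x)\vee\frac18$, we obtain
$$\mathbb P(1-|\omega|\le x)\le C^k(k/p)^{k\varphi(x)}x^{(k-1)/2}.$$

Let $x$ range over the numbers $2^{-j}$ in $[1-\lambda,1/2]$. Since $1-\lambda^2\omega^2\ge(1-\lambda)\vee(1-|\omega|)$, the event $\{|\omega|>1/2\}$ contributes at most
$$e^n\sum_x(x/2)^{-n/2}\,\mathbb P(1-|\omega|\le x)\le\sum_x\big(L_3\,e^{-\ell\varphi(x)}x^{-1/2}\big)^{n-k+1},$$
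where $L_3$ depends only on $\gamma$.

Consider the quantities in parentheses. Those with $x\le1/\ell$ sum to at most $CL_3e^{-\ell}(1-\lambda)^{-1/2}=CL_3/\sqrt{L_2}$. Those with $x>1/\ell$ sum to at most $CL_3\sqrt\ell\,e^{-\ell/8}$. Taking $L_2$ and then $L_1$ large makes the contribution at most $\zeta/2$.

Lemma 11(i) now gives $\rho^2_{k,p,n}\ge s\,e^{2\ell}/(2L_2n)$. Finally $s\ge c\sqrt p$, and $p\le n^2$ implies
$$e^{2\ell}=(p/k)^{2k/(n-k+1)}\ge c\,\mathcal E.$$
This proves the lower bound in (9). ∎
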